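\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spec}{\operatorname{sp}}

\title{\textbf{Sharp bounds for the PLS filter factors and for the sensitivity of PLS on every design}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blaz\`ere, Gamboa and Loubes bounded the filter factors of Partial Least Squares (PLS) by products that can grow exponentially with the number $k$ of components. We determine how far this bound can be improved. For every design and every $k$, we find the largest filter factor compatible with a given empirical risk, up to absolute constants in both quantities. We also find, within a factor ten, the modulus of continuity of the residuals as a function of the response. If the eigenvalues are only known to lie in a compact set $S\subset(0,\infty)$, the worst cases over designs and over $k$ follow power laws. We express their exponents through the Green functions of the lower sections of $S$, and deduce the exponent of the worst-case variance under Gaussian noise. Finally, under Gaussian noise and on any design, the largest filter factor has expected size at most $(\sqrt{\pi/2}+8k^{-1/4})ks+1$, where $s^2$ is the rank plus the signal-to-noise ratio. The constant $\sqrt{\pi/2}$ is optimal when $k\to\infty$ and $k=o(s^2)$. Throughout, $k$ is chosen independently of the response.
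\end{abstract}

\begin{center}
{\bf\small Keywords}\\[4pt]
Partial Least Squares, conjugate gradients, filter factors, residual polynomials, lower bounds, logarithmic potential theory.
\end{center}

\section{Introduction}

Partial Least Squares regression solves the least squares problem on a Krylov subspace of dimension $k$ \citep{He88}. It coincides with $k$ steps of conjugate gradients on the normal equations \citep{Ph02}. Along the $i$th principal direction, it multiplies the least squares coefficient by a filter factor $f_i^{(k)}$. These factors depend on the response and need not lie in $[0,1]$; see \citet{Fr93}, \citet{Bu00}, \citet{Li00} and \citet{Kr07}.

\citet{BGL} showed that $1-f_i^{(k)}$ is a weighted average of the products $\prod_{l\le k}(1-\lambda_i/\lambda_{j_l})$ over all sets of $k$ eigenvalues. They bounded $|1-f_i^{(k)}|$ by the largest of these products in absolute value, and gave a first order approximation of the expected weights. They regarded the variance of the estimator as out of reach. Their bound is approached by responses that PLS fits almost perfectly, so any improvement must use more information. We consider two kinds of information, the empirical risk and the noise level. In each case we prove an upper bound and construct examples that match it.

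The closest earlier work is that of \citet{Fo25}, who describes all possible vectors of filter factors and exhibits large expansions. \citet{Gra14} compute the Jacobian of a conjugate gradient iterate and bound its norm at a given right-hand side. The statistical bounds of \citet{Fi23} and \citet{Ca24} for a given $k$ involve the conditioning of the Krylov space, which depends on the signal. \citet{Hu24} avoid large filter factors through a data-dependent stopping time. The worst-case empirical risk on a given design has been known since \citet{Gre79}, and potential theory is a classical tool for convergence rates \citep{Dr98,Be01}. To our knowledge, none of these works gives the sharp relation between the filter factors and the empirical risk or the noise, or the modulus of continuity of PLS.

The paper is organized as follows. Section~\ref{s:frame} fixes the notation. Section~\ref{s:red} shows that sets of $k+1$ eigenvalues control the filter factors and the empirical risk simultaneously. Section~\ref{s:filter} contains the two sharp bounds on the filter factors. It also shows that the first order approximation of the weights can fail badly for the mean filter factors. In Section~\ref{s:sens} we obtain the modulus of continuity for every design and every $k$. In Section~\ref{s:sets} we solve the resulting extremal problem, at the level of exponents, for an arbitrary compact set $S\subset(0,\infty)$ of eigenvalues. The answer is not a function of the condition number $\kappa$: the exponent $\mu_S$ may be $1$, of order $\log\kappa$, or of order $\sqrt\kappa$. Section~\ref{s:mse} applies this to the variance and the Mean Square Error (MSE).

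\section{Framework}\label{s:frame}

\subsection{The regression model}

We observe $Y=X\beta^*+\varepsilon$, where $X$ is a fixed $(n,p)$ matrix of rank $r$. In Subsection~\ref{ss:noise} and Section~\ref{s:mse} we assume that $\varepsilon\sim\mathcal N(0,\sigma^2I)$. The other results are deterministic.

Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the non-zero eigenvalues of $XX^T$, with orthonormal eigenvectors $u_1,\dots,u_r$, and let $\hat p_i=Y^Tu_i$. PLS depends on $Y$ only through its projection $y=\sum_{i\le r}\hat p_iu_i$ on the range of $X$, which we also call the response.

We write $\spec(X)$ for the set of distinct values of the $\lambda_i$, and $d$ for its cardinality. For $\theta\in\spec(X)$ we fix a unit eigenvector $u_\theta$ and put $\nu_\theta=\sum_{\lambda_i=\theta}\hat p_i^2$.

\subsection{The PLS estimator and its residual polynomial}

Let $\mathcal P_{k,c}$ be the set of polynomials of degree at most $k$ that take the value $c$ at zero. By Proposition 3.2 of \citet{BGL}, the PLS estimator $\hat\beta_k$ satisfies
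\[
X\hat\beta_k=y-R_k(y),\qquad R_k(y)=\hat Q_k(XX^T)y,
\]
where $\hat Q_k$ minimizes $\sum_\theta\nu_\theta P(\theta)^2$ over $P\in\mathcal P_{k,1}$. Equivalently,
\begin{equation}\label{e:normal}
\sum_\theta\nu_\theta\hat Q_k(\theta)T(\theta)=0\qquad\text{for all }T\in\mathcal P_{k,0}.
\end{equation}
Thus $X\hat\beta_k=\Pi y$, where $\Pi$ is the orthogonal projector onto $\{T(XX^T)y:T\in\mathcal P_{k,0}\}$.

We have $R_k(y)=0$ exactly when at most $k$ of the $\nu_\theta$ are non-zero. We then say that $y$ \emph{has at most $k$ components}. Otherwise $\hat Q_k$ is unique, and the filter factors are $f_i^{(k)}=1-\hat Q_k(\lambda_i)$. We measure the empirical risk by
\[
\eta_k=\|R_k(y)\|/\|y\|.
\]
Here $\|R_k(y)\|^2$ is the residual sum of squares of PLS minus that of least squares. In Sections~\ref{s:red} to~\ref{s:sens} we assume $1\le k<d$, since PLS equals least squares for $k\ge d$.

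\section{Residual polynomials on $k+1$ eigenvalues}\label{s:red}

\subsection{Two quantities attached to a set of eigenvalues}

For a finite set $K\subset(0,\infty)$ and $\theta\in K$, let
\[
q_K(z)=\prod_{t\in K}\Big(1-\frac zt\Big),\qquad \ell_K(\theta)=\frac1{q_{K\setminus\{\theta\}}(\theta)}.
\]
Lagrange's formula for a polynomial $P$ of degree less than $|K|$ reads
\begin{equation}\label{e:lagrange}
P(z)=\sum_{\theta\in K}\ell_K(\theta)P(\theta)\,q_{K\setminus\{\theta\}}(z).
\end{equation}
In particular $\sum_\theta\ell_K(\theta)=1$. For a finite non-empty set $J\subset(0,\infty)$ and a point $x>0$ outside $J$, we define
\[
W(J,x)=|q_J(x)|,\qquad L(J,x)=\sum_{\theta\in J}|\ell_{J\cup\{x\}}(\theta)|.
\]
Since $|\ell_{J\cup\{x\}}(x)|=1/W(J,x)$, we have $L+1/W\ge1$. The bound in Lemma 3.6 of \citet{BGL} is $|1-f_i^{(k)}|\le\max_{|J|=k}W(J,\lambda_i)$. The quantity $L$ will tell us which sets $J$ are compatible with a given empirical risk.

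The next lemma is known; see \citet{Bu00} and \citet{LT04}.

\begin{lem}\label{l:exact}
If the support $K$ of $\nu$ has exactly $k+1$ points, then
\[
\|R_k(y)\|^{-2}=\sum_{\theta\in K}\frac{\ell_K(\theta)^2}{\nu_\theta},\qquad
\hat Q_k(\theta)=\|R_k(y)\|^2\,\frac{\ell_K(\theta)}{\nu_\theta}\quad(\theta\in K).
\]
\end{lem}
\begin{proof}
By (\ref{e:lagrange}), the only constraint on the values on $K$ of $P\in\mathcal P_{k,1}$ is $\sum_\theta\ell_K(\theta)P(\theta)=1$. Apply the Cauchy--Schwarz inequality and its equality case.
\end{proof}

Now let $x\in\spec(X)$ and $J\subset\spec(X)\setminus\{x\}$ with $|J|=k$. Write $L=L(J,x)$ and $W=W(J,x)$. The unit vector
\[
y_J=\sum_{\theta\in J}\big(|\ell_{J\cup\{x\}}(\theta)|/L\big)^{1/2}u_\theta
\]
satisfies $R_k(y_J)=0$. For the response $y=y_J+tu_x$ with $t>0$, Lemma~\ref{l:exact} gives
\begin{equation}\label{e:test}
\|R_k(y)\|^{-2}=L^2+(tW)^{-2},\qquad|\hat Q_k(x)|=\frac W{1+t^2L^2W^2}.
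\end{equation}

\subsection{Reduction of an arbitrary response}

The following proposition shows that no response is much worse than those in (\ref{e:test}). Reductions to $k+1$ eigenvalues were used by \citet{Gre79} for the empirical risk and by \citet{Fo25} for the filter factors. We need to keep track of both, and the reduced set must contain a prescribed eigenvalue.

\begin{prop}\label{p:red}
Suppose that $R_k(y)\ne0$ and let $x\in\spec(X)$. There is a set $J\subset\spec(X)\setminus\{x\}$ with $|J|=k$ such that
\[
L(J,x)\le2/\eta_k\qquad\text{and}\qquad|\hat Q_k(x)|\le W(J,x).
\]
\end{prop}
\begin{proof}
Keep the polynomial $\hat Q_k$ fixed, and consider the probability vectors $\nu'$ on $\spec(X)$ that satisfy (\ref{e:normal}) in place of $\nu$. They form a polytope, cut out of the non-negative orthant by $k+1$ linear equations, and this polytope contains $\nu/\|y\|^2$. The linear form $\sum_\theta\nu'_\theta\hat Q_k(\theta)^2$ is maximal at a vertex $\nu'$. This vertex has at most $k+1$ non-zero coordinates, and the maximum is at least $\eta_k^2>0$.

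By (\ref{e:normal}), $\hat Q_k$ solves the minimization problem for $\nu'$. The minimum is positive, so the support $K$ of $\nu'$ has exactly $k+1$ points. Lemma~\ref{l:exact} and the Cauchy--Schwarz inequality give
\[
\sum_{\theta\in K}|\ell_K(\theta)|\le\Big(\sum_{\theta\in K}\frac{\ell_K(\theta)^2}{\nu'_\theta}\Big)^{1/2}\le\frac1{\eta_k}.
\]
The same lemma shows that the numbers $c_\theta=\ell_K(\theta)\hat Q_k(\theta)$ are positive. By (\ref{e:lagrange}), they sum to one and $\hat Q_k=\sum_{\theta\in K}c_\theta\,q_{K\setminus\{\theta\}}$.

If $x\in K$, take $J=K\setminus\{x\}$. Then $L(J,x)\le1/\eta_k$ and $|\hat Q_k(x)|=c_xW(J,x)$.

If $x\notin K$, let $t\in K$ minimize $|1/t-1/x|$ and take $J=K\setminus\{t\}$. The quantity
\[
|q_{K\setminus\{\theta\}}(x)|=\frac{|q_K(x)|}{x\,|1/x-1/\theta|}
\]
is largest at $\theta=t$, so $|\hat Q_k(x)|\le W(J,x)$. For $\theta\in J$, the choice of $t$ also gives
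\[
\left|\frac{\ell_{J\cup\{x\}}(\theta)}{\ell_K(\theta)}\right|
=\frac{|1/\theta-1/t|}{|1/\theta-1/x|}\le1+\frac{|1/x-1/t|}{|1/\theta-1/x|}\le2 .
\]
Summing over $J$ gives $L(J,x)\le2/\eta_k$.
\end{proof}

\section{Filter factors}\label{s:filter}

\subsection{Size of the filter factors for a given empirical risk}

Fix a design, $k$ and $i$. For $\eta>0$ let
\[
F(\eta)=\sup\{|1-f_i^{(k)}|:\eta_k\ge\eta\},\qquad
M(\eta)=\max\{W(J,\lambda_i):L(J,\lambda_i)\le1/\eta\}.
\]
The supremum is over responses, and the maximum is over the sets $J\subset\spec(X)\setminus\{\lambda_i\}$ of size $k$. Both are taken to be zero if the corresponding set is empty.

\begin{theorem}\label{t:filter}
For every design, every $1\le k<d$, every $i$ and every $\eta>0$,
\[
\tfrac12M(2\eta)-1\le F(\eta)\le M(\eta/2).
\]
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{p:red}. For the lower bound we may assume $M(2\eta)\ge2$. Take $J$ with $W=M(2\eta)$ and $L\le1/(2\eta)$. Then $L\ge1-1/W\ge1/2$, so $t=1/(LW)\le1$. By (\ref{e:test}), the response $y_J+tu_{\lambda_i}$ has $|\hat Q_k(\lambda_i)|=W/2$ and
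\[
\eta_k^2=\frac1{2L^2(1+t^2)}\ge\frac1{4L^2}\ge\eta^2.\qedhere
\]
\end{proof}

Letting $t\to0$ in (\ref{e:test}) shows that the bound of \citet{BGL} is the exact supremum over all responses. Theorem~\ref{t:filter} describes what is gained when the fit is not perfect: the sets $J$ with large $L$ can be discarded, and essentially no others.

\subsection{Size of the filter factors under Gaussian noise}\label{ss:noise}

Noise gives an improvement of another kind, in which the eigenvalues disappear altogether. Let
\[
s^2=\E\|y\|^2/\sigma^2=r+\|X\beta^*\|^2/\sigma^2.
\]

\begin{theorem}\label{t:noise}
Assume that the noise is Gaussian.
\begin{enumerate}
\item For every design, every $\beta^*$, every $1\le k<d$ and every $i$,
\[
\E|1-f_i^{(k)}|\le1+\sqrt{\pi/2}\;s,\qquad
\E\max_j|1-f_j^{(k)}|\le\big(\sqrt{\pi/2}+8k^{-1/4}\big)ks.
\]
\item Let $1\le k<r$ and $s^2\ge r$. There are designs $X_t$ of rank $r$, indexed by $t>1$, and signals with this value of $s$, such that
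\[
\liminf_{t\to\infty}\E\max_j|1-f_j^{(k)}|\ge k\sqrt{\pi/2}\,\sqrt{s^2-k-1}.
\]
Moreover, for each $i\le k$,
\[
\liminf_{t\to\infty}|\E(1-f_i^{(k)})|\ge\sqrt{\pi/2}\,\sqrt{s^2-k-1},
\]
and $\E|1-f_i^{(k)}|^a\to\infty$ for every $a>1$.
\end{enumerate}
\end{theorem}

The proof isolates one coordinate of the response, as in Proposition 4.1 of \citet{BGL} and Corollary 3.4 of \citet{Fo25}. It then integrates over this coordinate, in the manner of smoothed analysis \citep{Sa06}.

\begin{proof}
By scaling we take $\sigma=1$. Almost surely all the $\hat p_i$ are non-zero.

1. Fix $i$ and put $\|P\|_-^2=\sum_{j\ne i}\hat p_j^2P(\lambda_j)^2$. This defines a norm on $\mathcal P_{k,0}$ because $d-1\ge k$. Let $Q^-$ minimize $\|P\|_-$ over $\mathcal P_{k,1}$, and set
\[
G_i=\max_{T\in\mathcal P_{k,0}\setminus\{0\}}\frac{T(\lambda_i)^2}{\|T\|_-^2},\qquad N_i^2=\sum_{j\ne i}\hat p_j^2.
\]
None of these objects depends on $\hat p_i$. For $T\in\mathcal P_{k,0}$ we have $\|Q^-+T\|_-^2=\|Q^-\|_-^2+\|T\|_-^2$, and the least value of $\|T\|_-^2$ given $T(\lambda_i)$ is $T(\lambda_i)^2/G_i$. Minimizing over $T(\lambda_i)$ gives
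\[
\hat Q_k(\lambda_i)=\frac{Q^-(\lambda_i)}{1+G_i\hat p_i^2}.
\]
Also $|1-Q^-(\lambda_i)|\le\sqrt{G_i}\,\|1-Q^-\|_-\le\sqrt{G_i}\,N_i$. Hence
\[
|1-f_i^{(k)}|\le1+Z_i,\qquad Z_i=\frac{\sqrt{G_i}\,N_i}{1+G_i\hat p_i^2}.
\]
Let $\E_i$ denote integration over $\hat p_i$ alone. The density of $\hat p_i$ is at most $(2\pi)^{-1/2}$, so
\begin{equation}\label{e:density}
\E_i\frac1{1+G_i\hat p_i^2}\le\sqrt{\frac\pi{2G_i}},\qquad\E_iZ_i\le\sqrt{\pi/2}\,N_i.
\end{equation}
Since $\E N_i\le s$, this proves the first inequality.

For the second one, we use the diagonal entries of the projector $\Pi$,
\[
h_i=u_i^T\Pi u_i=\max_{T\in\mathcal P_{k,0}\setminus\{0\}}\frac{\hat p_i^2T(\lambda_i)^2}{\|T\|_-^2+\hat p_i^2T(\lambda_i)^2}=\frac{G_i\hat p_i^2}{1+G_i\hat p_i^2},
\]
which sum to $k$. Put $G=2\pi\sqrt k$.

If $G_i\ge G$, then (\ref{e:density}) gives $\E_ih_i\ge1-k^{-1/4}/2\ge(1+k^{-1/4})^{-1}$. Therefore
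\[
\E_iZ_i\le\sqrt{\pi/2}\,(1+k^{-1/4})\,\E_i[h_iN_i].
\]
If $G_i<G$, we use $\mathbb P(|\hat p_i|\ge1)\ge1/4$ to get $\E_ih_i\ge G_i/(4+4G)$. Therefore
\[
Z_i^2\le G_iN_i^2\le4(1+G)\,\E_i[h_iN_i^2].
\]
Bound the maximum of the $Z_i$ by their sum over the first group plus their Euclidean norm over the second. As $N_i\le\|y\|$ and $\sum_ih_i=k$,
\[
\E\max_i|1-f_i^{(k)}|\le1+\sqrt{\pi/2}\,(1+k^{-1/4})ks+2s\sqrt{(1+G)k}.
\]
The second inequality follows because $s\ge1$ and $1+\sqrt{\pi/2}+2\sqrt{1+2\pi}<8$.

2. Let $X_t$ have the simple eigenvalues $t,t^2,\dots,t^k$ and the eigenvalue $1$ with multiplicity $r-k$. Put the whole signal in the eigenspace of $1$. The coordinates $\xi_1,\dots,\xi_k$ of $y$ along the simple eigenvectors are independent standard normal variables. The variable $N=\sqrt{\nu_1}$ is independent of them. It satisfies $\E N^2=s^2-k$, and $\operatorname{Var}N\le1$ by the Gaussian Poincar\'e inequality. So $\E N\ge\sqrt{s^2-k-1}$. We use the same $\xi_j$ and $N$ for all $t$.

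Let $\ell_j=\ell_{\spec(X_t)}(t^j)$. As $t\to\infty$, we have $\ell_0\to1$ and $\ell_j\to0$ for $1\le j\le k$. By Lemma~\ref{l:exact},
\begin{equation}\label{e:sep}
\hat Q_k(t^j)=\frac{\ell_j}{\ell_j^2+\xi_j^2D_j},\qquad
D_j=\frac{\ell_0^2}{N^2}+\sum_{l\ge1,\ l\ne j}\frac{\ell_l^2}{\xi_l^2}\longrightarrow\frac1{N^2}\quad\text{a.s.}
\end{equation}
Let $B_j$ be the event that $|\xi_j|<|\xi_l|$ for all $l\ne j$. Substitute $\xi_j=|\ell_j|z$ in the integral over $\xi_j$. The range of $z$ allowed by $B_j$ tends to the whole line, so Fatou's lemma gives
\[
\liminf_{t\to\infty}\E\big[|\hat Q_k(t^j)|\mathbf 1_{B_j}\big]\ge\E\int_{\mathbb R}\frac{dz}{\sqrt{2\pi}\,(1+z^2/N^2)}=\sqrt{\pi/2}\;\E N.
\]
The events $B_j$ are disjoint, which proves the claim about the maximum. The sign of $\hat Q_k(t^j)$ is that of $\ell_j$ and is not random, which proves the claim about the means. For the moment of order $a$, the same substitution produces an extra factor $|\ell_j|^{1-a}\to\infty$.
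\end{proof}

Lemma 3.5 of \citet{BGL} approximates the expected weights by replacing each $\hat p_i^2$ by its mean. This substitution in (\ref{e:sep}) gives a quantity that tends to zero, so it predicts $\E f_i^{(k)}\to1$ for $i\le k$. The true mean stays at distance at least $\sqrt{\pi/2}\,\E N$ from one in the limit, because of rare small values of $\xi_j$. This already happens for $r=k+1$, where all the eigenvalues are simple. The approximation therefore cannot be transferred to the mean filter factors without an assumption on the design.

\section{Sensitivity to the response}\label{s:sens}

The filter factors govern how the residuals react to a change of the response. The derivative below is essentially that of \citet{Gra14}.

\begin{lem}\label{l:jac}
The map $R_k$ is continuous. At every $y$ with $R_k(y)\ne0$ it is smooth, and its differential is $h\mapsto(I-2\Pi)\hat Q_k(XX^T)h$. This linear map has norm $\max_i|1-f_i^{(k)}|$ on the range of $X$.
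\end{lem}
\begin{proof}
Write $B=XX^T$. If $R_k(y)=0$, some $P\in\mathcal P_{k,1}$ satisfies $P(B)y=0$. Then $\|R_k(y')\|\le\|P(B)(y'-y)\|$, which gives continuity at $y$.

If $R_k(y)\ne0$, the linear system (\ref{e:normal}) is non-singular near $y$, so $\hat Q_k$ is smooth there. In the direction $h$ we have $\dot R=\hat Q_k(B)h+\dot Q(B)y$ with $\dot Q\in\mathcal P_{k,0}$. Hence $(I-\Pi)\dot R=(I-\Pi)\hat Q_k(B)h$. Differentiating $\langle R_k(y),T(B)y\rangle=0$ for a fixed $T\in\mathcal P_{k,0}$ gives
\[
\langle\dot R,T(B)y\rangle=-\langle\hat Q_k(B)h,T(B)y\rangle,
\]
that is, $\Pi\dot R=-\Pi\hat Q_k(B)h$. Finally, $I-2\Pi$ is an isometry.
\end{proof}

Theorem~\ref{t:noise} thus also describes the expected local Lipschitz constant of the residuals. For perturbations of finite size, define
\begin{align*}
\omega_k(\delta)&=\sup\big\{\|R_k(y)-R_k(y')\|:\ \|y\|\le1,\ \|y'\|\le1,\ \|y-y'\|\le\delta\big\},\\
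\Omega_k(\delta)&=\max_{J,x}\ \min\Big\{\frac1{L(J,x)},\ \delta\,W(J,x)\Big\},
\end{align*}
where $x\in\spec(X)$ and $J\subset\spec(X)\setminus\{x\}$ has size $k$.

\begin{theorem}\label{t:mod}
For every design, every $1\le k<d$ and every $0<\delta\le1$,
\[
\tfrac12\,\Omega_k(\delta)\le\omega_k(\delta)\le5\,\Omega_k(\delta).
\]
\end{theorem}
\begin{proof}
Write $\Omega=\Omega_k(\delta)$. For the lower bound, take a maximizing pair $(J,x)$ and put $y=y_J/\sqrt2$ and $y'=(y_J+\delta u_x)/\sqrt2$. Then $R_k(y)=0$, and (\ref{e:test}) gives $\|R_k(y')\|\ge\Omega/2$.

For the upper bound, consider the continuous curve $t\mapsto R_k((1-t)y+ty')$ on $[0,1]$. Suppose that at some time it lies outside the closed ball of radius $2\Omega$ centred at zero. The corresponding response has norm at most one, so $\eta_k>2\Omega$. For each $x\in\spec(X)$, the set $J$ of Proposition~\ref{p:red} then has $1/L(J,x)>\Omega$. By the definition of $\Omega$, this forces $\delta W(J,x)\le\Omega$. Hence $|\hat Q_k(x)|\le\Omega/\delta$, and by Lemma~\ref{l:jac} the speed of the curve is at most $\Omega$ at that time.

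If the curve never meets the ball, its length is at most $\Omega$. Otherwise, its parts before the first and after the last visit to the ball have total length at most $\Omega$. The two visits are at distance at most $4\Omega$.
\end{proof}

The modulus of continuity of the fitted values $X\hat\beta_k$ differs from $\omega_k(\delta)$ by at most $\delta$. At $\delta=1$, $\Omega_k$ is within a factor two of the worst-case relative residual $\max_{|K|=k+1}(\sum_\theta|\ell_K(\theta)|)^{-1}$ of \citet{Gre79}. For small $\delta$ it equals $\delta W^*$, where $W^*=\max_{J,x}W(J,x)$ is the bound of \citet{BGL}. Theorem~\ref{t:mod} covers the whole range between the two.

For example, suppose that consecutive points of $\spec(X)$ differ by a factor of at least two. Ordering the points of $J\cup\{x\}$ gives
\[
L(J,x)\le\prod_{j\ge1}(1-2^{-j})^{-1}\sum_{m\ge0}\prod_{j=1}^m(2^j-1)^{-1}<9 .
\]
Hence $\omega_k(\delta)$ is of the order of $\min(1,\delta W^*)$. On such designs, a perturbation of relative size $1/W^*$ can already move the residuals by a fixed fraction of $\|y\|$.

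\section{Spectra contained in a given set}\label{s:sets}

\subsection{Main result}

Let $S\subset(0,\infty)$ be a non-empty compact set, and let $S_b=S\cap(0,b]$ be its lower sections. We refer to \citet{Ra95} and \citet{ST97} for potential theory. A property holds quasi-everywhere (q.e.) if it fails only on a set of zero logarithmic capacity. Such sets are stable under countable unions and carry no mass for measures of finite energy.

If $S_b$ has positive capacity, let $\rho_b$ be its equilibrium measure and $g_b$ its Green function with pole at infinity. The function $g_b$ vanishes q.e.\ on $S_b$, is positive outside $S_b$, and satisfies
\begin{equation}\label{e:green}
g_b(z)-g_b(0)=\int\log|1-z/\theta|\,d\rho_b(\theta).
\end{equation}
For $x\in S$ we define
\begin{equation}\label{e:mu}
\mu_S(x)=\max\Big\{1,\ \sup_b\frac{g_b(x)}{g_b(0)}\Big\},\qquad\mu_S=\mu_S(\max S),
\end{equation}
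where $b$ runs over the numbers $b<x$ for which $S_b$ has positive capacity. If there is no such $b$, then $\mu_S(x)=1$.

By (\ref{e:green}), $\mu_S(x)$ is non-decreasing in $x$. It is finite, because (\ref{e:green}) is bounded above on $S$ and $g_b(0)$ is at least the Green function at zero of an interval in $(0,\infty)$ that contains $S$.

We now take worst cases over all $k$ and all designs with $\spec(X)\subset S$. Let $F_S(x,\eta)$ be the supremum of $|1-f_i^{(k)}|$ subject to $\lambda_i=x$ and $\eta_k\ge\eta$. Let $\omega_S(\delta)$ be the supremum of $\|X\hat\beta_k(y)-X\hat\beta_k(y')\|$ subject to $\|y\|,\|y'\|\le1$ and $\|y-y'\|\le\delta$.

\begin{theorem}\label{t:set}
Let $S\subset(0,\infty)$ be compact and let $x\in S$.
\begin{enumerate}
\item $1+F_S(x,\eta)=\eta^{1-\mu_S(x)+o(1)}$ as $\eta\to0$.
\item $\omega_S(\delta)=\delta^{1/\mu_S+o(1)}$ as $\delta\to0$.
\item $\mu_S(x)>1$ if and only if $S\cap(0,x/2)$ has positive capacity.
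\end{enumerate}
\end{theorem}

In particular, the exponent of a filter factor depends only on the part of $S$ below the corresponding eigenvalue. The theorem rests on the following comparison of $W$ with $L$, proved in Subsection~\ref{ss:proof}.

\begin{prop}\label{p:WL}
Let $x\in S$.
\begin{enumerate}
\item For each $\mu>\mu_S(x)$ there is a constant $C$ such that
\[
W(J,x')\le C\max\{1,L(J,x')\}^{\mu-1}
\]
for all $x'\in S_x$ and all finite non-empty $J\subset S\setminus\{x'\}$.
\item If $b<x$ and $S_b$ has positive capacity, there are sets $J_k\subset S_b$ of size $k$ such that, as $k\to\infty$,
\[
L(J_k,x)\le e^{k(g_b(0)+o(1))},\qquad W(J_k,x)=e^{k(g_b(x)-g_b(0)+o(1))}.
\]
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem~\ref{t:set}]
1. Theorem~\ref{t:filter} and Proposition~\ref{p:WL}(1) give the upper bound. The lower bound is trivial if $\mu_S(x)=1$. Otherwise take $b$ with $\mu'=g_b(x)/g_b(0)>1$, take $0<\epsilon<1$, and let $k=\lfloor(1-\epsilon)\log(1/\eta)/g_b(0)\rfloor$. For small $\eta$ we have
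\[
L(J_k,x)\le\frac1{2\eta},\qquad W(J_k,x)=\eta^{-(1-\epsilon)(\mu'-1)+o(1)}.
\]
Apply Theorem~\ref{t:filter} to a design with spectrum $J_k\cup\{x\}$. Then let $\epsilon\to0$ and take the supremum over $b$.

2. Let $\Omega_S(\delta)$ be the supremum of $\min\{1/L(J,x),\delta W(J,x)\}$ over all $x\in S$ and all finite non-empty $J\subset S\setminus\{x\}$. Theorem~\ref{t:mod} gives
\[
\max\{\delta,\ \tfrac12\Omega_S(\delta)-\delta\}\le\omega_S(\delta)\le5\,\Omega_S(\delta)+\delta,
\]
where the lower bound $\delta$ comes from $k\ge d$. Let $\mu>\mu_S$ and $t=\min\{1/L,\delta W\}$. Proposition~\ref{p:WL}(1) gives $t\le C\delta\max\{1,1/t\}^{\mu-1}$. So $t\le(C\delta)^{1/\mu}$ as soon as $C\delta<1$.

Conversely, if $\mu_S>1$, take $x=\max S$, take $b$ and $\mu'$ as above, and let $k=\lceil\log(1/\delta)/g_b(x)\rceil$. Both $1/L(J_k,x)$ and $\delta W(J_k,x)$ are then at least $\delta^{1/\mu'+o(1)}$. Take the supremum over $b$.

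3. By (\ref{e:green}), $g_b(x)-g_b(0)=\int\log(x/\theta-1)\,d\rho_b(\theta)$. If $S\cap(0,x/2)$ has zero capacity, the integrand is non-positive $\rho_b$-almost everywhere, for every $b$. Otherwise some $S_b$ with $b<x/2$ has positive capacity, and for this $b$ the integrand is positive.
\end{proof}

\subsection{Examples}

Normalize $\min S=1$ and write $\kappa=\max S$. If $S$ is countable, then $\mu_S=1$ whatever the value of $\kappa$. At the other extreme, a Cantor set of zero length and positive capacity below $\kappa/2$ is enough to make $\mu_S>1$.

Suppose next that $S$ consists of a bulk $[1,B]$, with $B>1$, and of finitely many spikes, the largest of which is $\kappa$. Finite sets do not affect Green functions. For $b=\coth^2u\le B$, the Green function of $[1,b]$ equals $2u$ at zero and $2\operatorname{arcosh}(\sqrt{\kappa-1}\sinh u)$ at $\kappa$. Hence
\[
\mu_S=\max\Big\{1,\ \sup_{u\ge u_B}\frac{\operatorname{arcosh}(\sqrt{\kappa-1}\,\sinh u)}u\Big\},\qquad u_B=\operatorname{artanh}(B^{-1/2}).
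\]
The numerator is at most $u+\frac12\log\kappa$, and at $u=u_B$ it is $\frac12\log\kappa+O(1)$. So, for a fixed bulk,
\[
\mu_S\sim\frac{\log\kappa}{2u_B}\qquad(\kappa\to\infty).
\]
If instead the bulk fills $[1,\kappa]$, the same formula gives a value of order $\sqrt\kappa$.

The lower bounds are not confined to specially built designs. The functions $L$ and $W$ are continuous in their distinct arguments. Consequently, for each fixed $\delta$, any sequence of designs whose spectra converge to $S$ in Hausdorff distance satisfies $\liminf\max_k\Omega_k(\delta)\ge\Omega_S(\delta)$.

\subsection{Proof of Proposition \ref{p:WL}}\label{ss:proof}

We use Theorem I.1.3 of \citet{ST97} in the following form. Let $\Sigma\subset\mathbb R$ be compact, and let $w\ge0$ be continuous on $\Sigma$ and positive on a set of positive capacity. Then there are a probability measure $\gamma_0$ of finite energy, whose compact support lies in $\{w>0\}$, and a real constant $c_0$ with the following property. The function
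\[
\theta\mapsto\int\log|\theta-z|\,d\gamma_0(z)+\log w(\theta)
\]
is at least $c_0$ on the support of $\gamma_0$, and at most $c_0$ q.e.\ on $\Sigma$.

The next lemma explains why only the lower sections of $S$ appear in (\ref{e:mu}). Its concavity step adapts a standard argument on supports of equilibrium measures \citep[Theorem IV.1.10]{ST97}.

\begin{lem}\label{l:pot}
Let $\tau$ be a probability measure on $S$ and let $m>0$. Suppose that
\[
v(z)=m+\int\log|1-z/\theta|\,d\tau(\theta)
\]
is non-negative on $\mathbb R$. Then $v(x)\le\mu_S(x)\,m$ for every $x\in S$.
\end{lem}
\begin{proof}
Put $\mu=v(x)/m$. We may assume $\mu>1$. Since $v\ge0$, the measure $\tau$ has finite energy. If $S_x$ had zero capacity, $\tau$ would be carried by $(x,\infty)$, and we would have $v(x)<m$. So $S_x$ has positive capacity.

Apply the theorem above with $\Sigma=S_x$ and $w(\theta)=((x-\theta)\theta^{-\mu})^{1/(\mu-1)}$, and put $\gamma=(\mu-1)\gamma_0$. We obtain a constant $c$ such that
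\[
\Psi(\theta)=\log|1-x/\theta|+\int\log|1-z/\theta|\,d\gamma(z)
\]
satisfies $\Psi\ge c$ on the support of $\gamma$ and $\Psi\le c$ q.e.\ on $S_x$. The largest point $b$ of this support is less than $x$, and $S_b$ has positive capacity.

We first show that $c\ge0$. As $\gamma$ has mass $\mu-1$, Fubini's theorem gives
\[
\int\Psi\,d\tau=v(x)-\mu m+\int v\,d\gamma=\int v\,d\gamma\ge0.
\]
Clearly $\Psi<0$ on $(x,\infty)$. If $c$ were negative, $\Psi$ would be negative $\tau$-almost everywhere, a contradiction.

Next we show that $\Psi\ge c$ on all of $(0,b]$. For $z>0$, the function $t\mapsto\log|1-ze^{-t}|$ is concave on each side of $\log z$. Thus $\Psi$ is a concave function of $\log\theta$ in each gap between two points of the support of $\gamma$. By monotone convergence, its limits at the ends of the gap are its values there, which are at least $c$. To the left of the support, $\Psi$ is decreasing, and its limit at the first point of the support is again at least $c$. This proves the claim.

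It follows that $\Psi=c$ q.e.\ on $S_b$. Integrate against $\rho_b$, and use (\ref{e:green}) and the fact that $g_b=0$ holds $\gamma$-almost everywhere. This gives
\[
0\le c=g_b(x)-g_b(0)+\int\big(g_b-g_b(0)\big)\,d\gamma=g_b(x)-\mu\,g_b(0).
\]
Therefore $\mu\le g_b(x)/g_b(0)\le\mu_S(x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:WL}]
1. Suppose that the claim fails. Then there are $x_j\in S_x$ and sets $A_j\subset S\setminus\{x_j\}$ of size $k_j$ such that
\[
W_j\ge j\,\Lambda_j^{\mu-1},\qquad\text{where }W_j=W(A_j,x_j),\quad\Lambda_j=\max\{1,L(A_j,x_j)\}.
\]
Since $W_j\le(\max S/\min S)^{k_j}$, we have $k_j\to\infty$, and $k_j^{-1}\log\Lambda_j$ is bounded. Passing to a subsequence, we may assume that $x_j\to x'\in S_x$, that $k_j^{-1}\log\Lambda_j\to m\ge0$, and that the uniform probability measures on $A_j$ converge weakly to a measure $\tau$ on $S$. Define $v$ from $m$ and $\tau$ as in Lemma~\ref{l:pot}.

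Let $K=A_j\cup\{x_j\}$. Then $\sum_\theta|\ell_K(\theta)|\le\Lambda_j+1/W_j\le2\Lambda_j$. Formula (\ref{e:lagrange}) with $P=1$ gives, for non-real $z$,
\[
\frac1{|q_K(z)|}=\Big|\sum_{\theta\in K}\frac{\ell_K(\theta)}{1-z/\theta}\Big|\le\frac{2\Lambda_j\max S}{|\operatorname{Im}z|}.
\]
Taking logarithms, dividing by $k_j$ and passing to the limit yields $v(z)\ge0$. By monotone convergence as $\operatorname{Im}z\downarrow0$, we also have $v\ge0$ on $\mathbb R$. Since $v'(0)=-\int\theta^{-1}d\tau\ne0$, this forces $m=v(0)>0$.

The function $(z,\theta)\mapsto\log|1-z/\theta|$ is upper semicontinuous and bounded above on $S\times S$. Hence
\[
v(x')-m\ge\limsup_jk_j^{-1}\log W_j\ge(\mu-1)m.
\]
Lemma~\ref{l:pot} now gives $\mu\le\mu_S(x')\le\mu_S(x)$, a contradiction.

2. Let $J_k$ be a set of $k$ Fekete points of $S_b$, that is, a set that maximizes the absolute value of the Vandermonde determinant. By maximality, its Lagrange basis polynomials are bounded by one on $S_b$. The Bernstein--Walsh inequality states that $|P(z)|\le e^{g_b(z)\deg P}\max_{S_b}|P|$ for every polynomial $P$. At $z=0$ it gives $|\ell_{J_k}(\theta)|\le e^{kg_b(0)}$. Hence
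\[
L(J_k,x)=\sum_{\theta\in J_k}|\ell_{J_k}(\theta)|\,\frac x{x-\theta}\le\frac{kx}{x-b}\,e^{kg_b(0)}.
\]
The uniform measures on the Fekete sets converge weakly to $\rho_b$ \citep[Section III.1]{ST97}. As $\theta\mapsto\log|1-x/\theta|$ is continuous on $S_b$, the estimate of $W(J_k,x)$ follows from (\ref{e:green}).
\end{proof}

\section{Variance and Mean Square Error}\label{s:mse}

We return to Gaussian noise and write
\[
\operatorname{Var}(X\hat\beta_k)=\E\|X\hat\beta_k-\E X\hat\beta_k\|^2,\qquad
\operatorname{MSE}(\hat\beta_k)=\E\|X\hat\beta_k-X\beta^*\|^2.
\]
We normalize $\|X\beta^*\|\le1$ and $r\sigma^2=\delta^2$. Both quantities then equal $\delta^2$ for least squares.

Let $V_S(\delta)$ be the supremum of the variance over all designs with $\spec(X)\subset S$, of any rank, over all $k$ and over all such $\beta^*$. Let $E_S(\delta)$ be the supremum of the MSE when, in addition, $X\beta^*$ has at most $k$ components. In that case PLS would recover $X\beta^*$ exactly in the absence of noise.

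\begin{theorem}\label{t:var}
Let $S\subset(0,\infty)$ be compact and let the noise be Gaussian. As $\delta\to0$,
\[
V_S(\delta)=\delta^{2/\mu_S+o(1)}\qquad\text{and}\qquad E_S(\delta)=\delta^{2/\mu_S+o(1)}.
\]
The lower bounds are attained by designs of rank $O(\log(1/\delta))$ with simple eigenvalues.
\end{theorem}
\begin{proof}
Fix $0<a<1/\mu_S$. By Theorem~\ref{t:set} and the trivial bound $\omega_S\le2$, we have $\omega_S(t)\le Ct^a$ for $0<t\le2$. Let $e=y-X\beta^*$, so that $\E\|e\|^2=\delta^2$. The fitted values are homogeneous of degree one in the response. Therefore
\[
\|X\hat\beta_k(y)-X\hat\beta_k(X\beta^*)\|\le C(1+\|e\|)^{1-a}\|e\|^a\le C(\|e\|^a+\|e\|).
\]
By Jensen's inequality, the expected square of the left side is $O(\delta^{2a})$. This expected square bounds the variance. It equals the MSE when $X\beta^*$ has at most $k$ components. This proves both upper bounds.

As the MSE is at least the variance, it remains to bound the variance from below for a signal with $k$ components. If $\mu_S=1$, a design of rank one gives the value $\delta^2$. Otherwise let $x=\max S$, take $b$ with $\mu'=g_b(x)/g_b(0)>1$, take $0<\epsilon<1$, and put
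\[
k=\lfloor(1-\epsilon)\log(1/\delta)/g_b(x)\rfloor.
\]
Consider a design whose eigenvalues are the points of $K=J_k\cup\{x\}$, all simple, and the signal $X\beta^*=k^{-1/2}\sum_{\theta\in J_k}u_\theta$. Then $\sigma^2=\delta^2/(k+1)$. Write $L=L(J_k,x)$ and $W=W(J_k,x)$. By Proposition~\ref{p:WL}(2),
\[
k\sigma^2L^2W^2\to0,\qquad W=\delta^{-(1-\epsilon)(1-1/\mu')+o(1)}.
\]

Let $\xi=y^Tu_x$, which is $\mathcal N(0,\sigma^2)$. With probability at least $1-4k^2\sigma^2$, we have $\nu_\theta\ge1/(4k)$ for all $\theta\in J_k$. Independently, $\sigma\le|\xi|\le2\sigma$ with probability at least $1/4$. When both events occur and $\delta$ is small, Lemma~\ref{l:exact} gives
\[
|\hat Q_k(x)|=\frac W{1+\xi^2W^2\sum_{\theta\in J_k}\ell_K(\theta)^2/\nu_\theta}\ge\frac W{1+16k\sigma^2L^2W^2}\ge\frac W2.
\]
The coordinate of $X\hat\beta_k$ along $u_x$ is $(1-\hat Q_k(x))\xi$. It is an odd function of $\xi$, so its mean is zero. For small $\delta$ we conclude that
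\[
\operatorname{Var}(X\hat\beta_k)\ge\tfrac18\,\sigma^2(W/2-1)^2=\delta^{2-2(1-\epsilon)(1-1/\mu')+o(1)}.
\]
Let $\epsilon\to0$ and take the supremum over $b$. The rank $k+1$ is $O(\log(1/\delta))$ uniformly in these choices, since $g_b(x)\ge g_b(0)$ is bounded away from zero.
\end{proof}

Suppose that $S\cap(0,\frac12\max S)$ has positive capacity. Then PLS with the correct number of components can have a variance larger than that of least squares by a power of the signal-to-noise ratio. This happens although the condition number is bounded and although $\|\hat\beta_k\|$ never exceeds the norm of the least squares estimator \citep[Proposition 5.1]{BGL}.

The designs and the value of $k$ in this lower bound change with $\delta$. The theorem therefore does not conflict with asymptotic results for a fixed design and a fixed $k$, or with the guarantees of \citet{Hu24} for data-dependent stopping.

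\section{Conclusion}

The bound of \citet{BGL} on the filter factors is exact over all responses, and we have found how much it improves when the empirical risk or the noise level is known. For a given design, the two quantities $W$ and $L$ determine, up to absolute constants, both the largest filter factors and the modulus of continuity of the residuals. For a compact set of possible eigenvalues, the single ratio (\ref{e:mu}) gives the exponents of the filter factors, of the sensitivity and of the worst-case variance. We have not determined the $o(1)$ terms in these exponents, and we have not treated perturbations of the design.

\end{document}
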